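# EXPONENTIAL SLOWNESS OF THE MODIFIED DAVIDON METHOD ON NEARLY QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Myers proved that the conjugate gradient method, Davidon's method, and a modified Davidon method take the same steps on a quadratic. For other functions she proposed restarting the modified method every n steps from the inverse Hessian estimate it has accumulated. This paper determines the worst-case cost of that method, with exact line searches, up to a constant in the exponent.

Fix any κ > 1, however close to 1. In every sufficiently large dimension n there is a smooth function, with all Hessian eigenvalues in [1/κ, 1], on which the method needs $e^{\Omega(n)}$ steps to halve the error from a suitable starting point and positive definite starting matrix. If the starting matrix must be the identity, then $e^{\Omega(n)}$ steps can be needed to reach a relative error $e^{-O(n^3)}$. Conversely, $e^{O(n)}$ steps always halve the error. The constants depend on κ.

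Davidon's method, started from the identity, is known to converge on these functions at a rate independent of n. Methods that coincide on quadratics are therefore exponentially far apart under an arbitrarily small uniform perturbation of the Hessian.

## INTRODUCTION

Consider the minimization of a function f in the class $\mathcal F(n,\kappa)$ of $C^\infty$ functions on $\mathbb R^n$ satisfying

$$\kappa^{-1}I\preceq\nabla^2f(x)\preceq I\qquad\text{for all }x .$$

Its least value is denoted by $f_*$. All line searches and all arithmetic are exact.

Myers (Ref. 1) showed that three methods generate the same points when f is quadratic. Kelley and Myers (Ref. 2) compared them on a non-quadratic function and found the modified Davidon method close behind the original. One may ask whether some part of the equivalence survives throughout $\mathcal F(n,\kappa)$, at least for κ near 1.

For two of the methods, a part does survive. Jin, Jiang and Mokhtari (Ref. 3), using Dixon's theorem (Ref. 4), show that k steps of Davidon's method from the identity matrix multiply $f-f_*$ by at most

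$$\Big(1-\frac{2}{\kappa(1+\sqrt\kappa)}\Big)^k . \tag{1}$$

The Polak–Ribière form of the conjugate gradient method also has a linear rate depending only on κ (Ref. 5).

It is shown here that the modified method has no such bound. For fixed κ > 1 and large n, its worst-case contraction factor per cycle of n steps is $1-e^{-\Theta(n)}$, and this factor can persist for any prescribed number of cycles. Theorem 1 gives the upper bound. Theorem 2, the main result, gives the examples.

The classical negative examples for exact searches use a singular gradient (Ref. 6) or a nonconvex function (Refs. 7, 8). The recent example of Ref. 9 has Q-order one but still converges superlinearly. I know of no earlier complexity lower bound for the modified method.

The plan of prescribing a self-similar orbit and fitting a function to it afterwards follows Refs. 7 and 8. The nearly singular basis used below is related to Kahan's triangular matrix (Ref. 10). The main difficulty is to make a slow cycle recur, because each such cycle destroys the small eigenvalues of the metric that made it possible.

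## THE METHOD REVIEWED

A cycle begins with a point $x_0$ and a positive definite symmetric matrix $Q_0$. Write $g_i=\nabla f(x_i)$, $\Delta x_i=x_{i+1}-x_i$ and $\Delta g_i=g_{i+1}-g_i$. For $i=0,\dots,n-1$, the point $x_{i+1}$ minimizes f on the line through $x_i$ with direction $p_i$, where

$$p_i=Q_ig_i,\qquad Q_{i+1}=Q_i-\frac{Q_i\Delta g_i\,\Delta g_i^TQ_i}{\Delta g_i^TQ_i\Delta g_i}. \tag{2}$$

The next cycle begins at $x_n$ with the matrix

$$\sum_{i=0}^{n-1}\frac{\Delta x_i\,\Delta x_i^T}{\Delta x_i^T\Delta g_i}. \tag{3}$$

If some $p_i$ vanishes, the cycle is ended there and any positive definite matrix may be used next. This does not occur in the examples.

Multiplying f or $Q_0$ by a positive number does not change the points. The value of $f-f_*$ after k cycles is denoted by $E_k$.

## THE DECREASE GUARANTEED IN ONE CYCLE

**Theorem 1:** *Let $f\in\mathcal F(n,\kappa)$ and $\chi=(\kappa+1)^2/(4\kappa)$. For every starting point and every positive definite starting matrix,*

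$$E_{k+1}\le\Big(1-\frac1{\kappa\,(1+\chi+\dots+\chi^{n-1})}\Big)E_k .$$

By induction, $Q_i$ is positive semidefinite, and its range $V_i$ is the orthogonal complement of $\Delta g_0,\dots,\Delta g_{i-1}$. Let $\Pi_i$ be the orthogonal projection on $V_i$.

By the Kantorovich inequality, the angle between $\Delta x_i$ and $\Delta g_i$ has cosine at least $\chi^{-1/2}$. Since $\Delta x_i\in V_i$, the same is true of $\Delta x_i$ and $\Pi_i\Delta g_i$.

The vector $\Pi_ig_{i+1}$ is orthogonal to $\Delta x_i$. Removing its component along $\Pi_i\Delta g_i$ therefore leaves at least the fraction $\chi^{-1/2}$ of its length. Hence

$$|\Pi_ig_i|\le|\Delta g_i|+\chi^{1/2}\,|\Pi_{i+1}g_{i+1}| .$$

At the end of the cycle $\Pi_ig_i=0$, even if the cycle ends early. Thus

$$|g_0|^2\le\sum_{i<n}\chi^i\cdot\sum_i|\Delta g_i|^2 .$$

The theorem follows from the standard inequalities $|g_0|^2\ge2(f(x_0)-f_*)/\kappa$ and $f(x_i)-f(x_{i+1})\ge|\Delta g_i|^2/2$. The second uses $g_{i+1}^T\Delta x_i=0$. ∎

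## CYCLES WITH PRESCRIBED STEPS

A *formal cycle* consists of an invertible matrix W with columns $w_0,\dots,w_{n-1}$, positive numbers $c_j,t,\tau_j$, points satisfying $x_{i+1}=x_i+c_iw_i$, and vectors $g_0,\dots,g_n$ such that

$$w_j^Tg_i=-c_j\quad(j\ge i),\qquad w_{i-1}^Tg_i=0\quad(i\ge1). \tag{4}$$

With $e_j$ the coordinate vectors, put

$$d_j=\frac{e_j}{c_j}-\frac{e_{j+1}}{c_{j+1}},\qquad T=t\,e_0e_0^T+\sum_{j=0}^{n-2}\tau_j\,d_jd_j^T . \tag{5}$$

The *entry state* of the cycle is $(g_0,WTW^T)$, and its *exit state* is $(g_n,WW^T)$. The tridiagonal matrix T reflects the familiar link between conjugate gradients and the Lanczos process, but no quadratic is assumed here.

**Lemma 1:** *Suppose a strictly convex differentiable function has gradient $g_i$ at each $x_i$. The method started at $x_0$ with $Q_0=WTW^T$ then visits $x_1,\dots,x_n$, and (3) equals $WW^T$.*

Put $v_j=w_j/c_j$, $t_0=tc_0^2$, and $1/t_{i+1}=1/t_i+1/\tau_i$. The claim is that

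$$Q_i=t_iv_iv_i^T+\sum_{j\ge i}\tau_j(v_j-v_{j+1})(v_j-v_{j+1})^T .$$

This holds for i = 0. If it holds for i, then (4) gives $p_i=-t_iv_i$ and shows that the search ends at $x_{i+1}$.

Also $v_i^T\Delta g_i=1$, and $v_j^T\Delta g_i=0$ for $j>i$. So, for $i<n-1$, the update (2) replaces the first two terms of $Q_i$ by $t_{i+1}v_{i+1}v_{i+1}^T$. This proves the claim.

Finally $\Delta x_i^T\Delta g_i=c_i^2$, so the i-th term of (3) is $w_iw_i^T$. ∎

## A SLOW BLOCK OF STEPS

Each cycle of the example will have N steps that govern the motion, followed by n − N very short steps that repair the metric. This section constructs the first part as a formal cycle in $\mathbb R^N$.

Let η > 0 be sufficiently small, and let N be odd and sufficiently large in terms of η. The letter C and the symbols O and ≍ involve absolute constants, unless they carry the subscript η. The symbol o(1) refers to N → ∞ with η fixed. For a vector v, the notation $v^{[i,l)}$ keeps the coordinates $i\le j<l$ and sets the others to zero.

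Put

$$\rho=1-\eta^2,\quad\varepsilon=\rho^N,\quad\theta=1/N,\quad c=(\gamma,1,\dots,1)^T,\quad \tfrac12\eta\sqrt N\le\gamma\le2\eta\sqrt N .$$

For $0\le j\le N-3$, let $a_j=\eta\rho^{N-j}$ when j is odd and $a_j=0$ when j is even. Define

$$K_j=\theta+a_j\ \ (j\le N-3),\qquad K_{N-2}=\theta/2,\qquad K_{N-1}=0,$$

$$\nu_0=0,\qquad\nu_j=K_{j-1}-K_j\ \ (j\ge1),\qquad\alpha=(1-\varepsilon^2)/|\nu|^2 .$$

Then $\sum_{l>j}\nu_lc_l=K_j$ and $\nu^Tc=\theta$. Summing a geometric series gives $\sum a_j^2=\frac14+O(\eta^2)$ and $|\nu|^2=\frac12+O(\eta^2)$.

Next define

$$z_0=2,\qquad z_j=z_{j+1}+\zeta K_j\ \ (1\le j\le N-3),\qquad z_{N-2}=1,\qquad z_{N-1}=\frac{\alpha\theta^2}{2\eta},$$

where

$$\zeta=\frac{\theta(1+z_{N-1})}{2\sum_{j=1}^{N-3}K_ja_j}\asymp\theta .$$

The $z_j$ decrease strictly, and $z_j=1+o(1)$ for $1\le j\le N-2$. Finally set

$$\beta=\Big(\eta\Big/\sum z_jc_j^2\Big)^{1/2},\qquad b_j=\beta z_jc_j,\qquad B=b^Tc=\eta/\beta .$$

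Up to factors $1+O(\eta^2)$, we have $\beta^2=\eta/N$, $|b|^2=\eta$, and $B|b|=\eta\sqrt N$.

These choices give two exact identities:

$$\nu^Tb=0,\qquad Bb_{N-1}=\alpha\theta\nu_{N-1}. \tag{6}$$

The second is the definition of $z_{N-1}$. For the first, summation by parts gives

$$\sum\nu_jz_j=\theta z_1-\sum_{j=1}^{N-2}K_j(z_j-z_{j+1})=\tfrac12\theta(1+z_{N-1})-\zeta\sum_{j=1}^{N-3}K_ja_j=0 .$$

The directions and points of the block are defined by

$$G=I-\alpha\nu\nu^T+bb^T,\qquad W=G^{1/2},\qquad x_0=-W^{-1}c,\qquad x_i=x_0+Wc^{[0,i)} .$$

The matrix G has eigenvalue $\varepsilon^2$ on ν and $1+|b|^2$ on b. It is the identity on the orthogonal complement of the plane $P^+=\operatorname{span}(\nu,b)$. Writing $X=|x_0|$, we obtain

$$X^2=\frac{\theta^2}{\varepsilon^2|\nu|^2}+O(N),\qquad x_N=\frac{B\,b}{\sqrt{1+|b|^2}}-\frac{\alpha\theta}{\varepsilon}\,\nu . \tag{7}$$

Moreover $|x_N|^2=X^2-|c|^2+B^2-\alpha\theta^2$. The ratio $\lambda=|x_N|/X$ therefore satisfies

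$$1-\lambda^2\asymp N^3\varepsilon^2 . \tag{8}$$

So the block makes exponentially little progress toward the origin. Its gradients can nevertheless be taken close to those of $|x|^2/2$.

**Lemma 2:** *There are vectors $\psi_i$, with $\psi_0=\psi_N=0$, such that $g_i=x_i+\psi_i$ satisfy (4) and, for all i and l,*

$$|\psi_i-\psi_l|\le C\eta|x_i-x_l|,\qquad|\psi_i^T(x_l-x_i)|\le C\eta|x_i-x_l|^2 . \tag{9}$$

Put $B_i=b^Tc^{[0,i)}$ and $M_i=\nu^Tc^{[0,i)}$. Then $0\le\beta B_i\le\eta$ and $|M_i|\le\eta\rho^{N-i}$. The formula for G gives

$$\tfrac12|c^{[i,l)}|^2\le|x_l-x_i|^2\le2|c^{[i,l)}|^2\qquad(i<l). \tag{10}$$

Condition (4) is equivalent to

$$w_j^T\psi_i=\alpha M_i\nu_j-B_ib_j\qquad(j\ge i-1). \tag{11}$$

This permits $\psi_0=0$ and, by (6), $\psi_N=0$.

For $1\le i\le N$, define a vector $\xi_i$ by giving its coordinates:

- coordinate 0 is $-b_0B_1(N-i)/(N-1)$;
- the coordinates $j\ge\max(i-1,1)$ are the right sides of (11);
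- the other coordinates vanish.

Thus $\xi_1=-B_1b$ has length $O(\eta^2\gamma)$, and $\xi_N=0$. Coordinate j of every $\xi_i$ is $O(\eta c_j)$.

For $1\le i<l$,

$$|\xi_l-\xi_i|=O(\eta\sqrt{l-i}). \tag{12}$$

Indeed, at most l − i coordinates of size O(η) are deleted, and the terms in ν have length O(η). The changes in the remaining terms in b, and in coordinate 0, have length $O(\eta(l-i)/\sqrt N)$.

Before applying $W^{-1}$, the component of $\xi_i$ along ν must be reduced. Let $1\le i<N$ and $\nu'=\nu^{[0,i-1)}$. By (6),

$$\nu^T\xi_i=\alpha M_i|\nu-\nu'|^2+\beta B_i\sum_{j<i-1}\nu_jz_j=O(\eta\rho^{N-i}).$$

In the last sum, an odd index j and its successor together contribute $-\zeta a_jK_j$, and at most one term is unpaired. A geometric sum also gives $\varepsilon^2+|\nu'|^2\ge\rho^{2(N-i)}/5$. Set

$$\mu_i=\frac{\nu^T\xi_i}{\varepsilon^2+|\nu'|^2},\qquad\psi_i=W^{-1}(\xi_i-\mu_i\nu').$$

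Then (11) holds. Both $|\mu_i\nu'|$ and $|\mu_i|\varepsilon$ are O(η), and $\nu^T(\xi_i-\mu_i\nu')=\mu_i\varepsilon^2$. If Π is the projection on $\nu^\perp$, it follows that

$$\psi_i=W^{-1}\Pi\xi_i+O(\eta),\qquad\|W^{-1}\Pi\|\le1 .$$

The first inequality of (9) follows from (10), (12) and the bound on $\xi_1$. The second follows from (10), because coordinate j of $W\psi_i$ is $O(\eta c_j)$. ∎

## EIGENVALUES OF THE METRIC THAT PRODUCES THE BLOCK

The numbers γ, t and $\tau_j$ are still free. They will be chosen so that the exit state of the block reproduces its entry state on a plane. Let $P^-=\operatorname{span}(x_0,w_0)$ and $p=Gx_N$.

**Lemma 3:** *There are $\gamma=\eta\sqrt N(1+O(\eta))$, positive numbers $t,\tau_j$, and an isometry $U:P^+\to P^-$ such that*

$$Ux_N=\lambda x_0,\qquad Up/|p|=-w_0/|w_0| ,$$

*and $H=WTW$ agrees with $UGU^{-1}$ on $P^-$. The eigenvalues $\sigma_1,\dots,\sigma_{N-2}$ of H on $(P^-)^\perp$ are $O_\eta(1)$, and*

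$$\sum_l(1+|\log\sigma_l|)^2=O_\eta(N),\qquad\max_l|\log\sigma_l|=O_\eta(\log N). \tag{13}$$

*Only $O_\eta(N^{3/4})$ of them are below $N^{-1/2}$.*

The angle between $x_0$ and $-w_0$ has cosine $\gamma(1+O(\eta))/X$. By (7), the angle between $x_N$ and p has cosine $\eta\sqrt N(1+O(\eta))/X$. The intermediate value theorem gives a γ for which the angles are equal. This defines U.

On $P^+$, the matrix $G-pp^T/(x_N^Tp)$ annihilates $x_N$. Its other eigenvalue is the Schur complement

$$\omega=\frac{\varepsilon^2(1+|b|^2)\,|x_N|^2}{x_N^Tp}\asymp\frac{\theta^2}{\gamma^2}.$$

Take $t=|p|^2/(|w_0|^2\,x_N^Tp)=1+O(\eta)$, and write

$$H=t\,w_0w_0^T+H',\qquad H'=\sum_j\tau_j(Wd_j)(Wd_j)^T .$$

Since $c^Td_j=0$, we have $H'x_0=0$. It remains to arrange that $H'h=\omega h$, where $h=w_0+\gamma x_0/X^2$ is orthogonal to $x_0$.

The vector $W^{-1}h=e_0-\gamma G^{-1}c/X^2$ is orthogonal to c. It therefore equals $\sum s_jd_j$, where

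$$s_j=\frac{\gamma}{X^2}\sum_{l>j}c_l(G^{-1}c)_l=\frac{\gamma}{X^2}\Big(\frac{\theta K_j}{\varepsilon^2|\nu|^2}+O(N)\Big)=\frac{\gamma K_j}{\theta}(1+o(1)).$$

On the other hand, with $\delta_{j0}$ the Kronecker symbol,

$$(Wd_j)^Th=d_j^T(e_0+b_0b)=\delta_{j0}/\gamma+b_0\beta(z_j-z_{j+1})>0 .$$

The positive numbers $\tau_j=\omega s_j/(Wd_j)^Th$ thus give $H'h=\omega h$. Since $b_0\beta\asymp_\eta1/\gamma$,

$$\tau_j\asymp_\eta1\quad(1\le j\le N-3),\qquad\tau_0\asymp_\eta\tau_{N-2}\asymp_\eta\theta^2 .$$

In particular $\|H\|=O_\eta(1)$.

Telescoping the differences $d_j^Tu$ and applying Cauchy's inequality gives $|u|^2\le C_\eta N^4\,u^TTu$. Hence $H\succeq G/(C_\eta N^4)$. Only one eigenvalue of G is below 1, so at most one eigenvalue of H is below $1/(C_\eta N^4)$. That eigenvalue is $\varepsilon^2$, which belongs to $P^-$. Therefore every $\sigma_l\ge1/(C_\eta N^4)$.

If u is orthogonal to $\nu,b,e_0,e_{N-1}$, then

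$$u^THu=u^TTu\ge C_\eta^{-1}\sum_{j=1}^{N-3}(u_j-u_{j+1})^2 .$$

The last sum is the Laplacian form of a path, with eigenvalues $4\sin^2(\pi k/(2N-4))$ for $0\le k\le N-3$. By the minimax principle, at most $5+O_\eta(N\sqrt s)$ eigenvalues of H are below s. This count and the preceding lower bound give the remaining assertions. ∎

Call $\sigma_l$ *small* if it is below $N^{-1/2}$. Let $S\subset(P^-)^\perp$ be spanned by the eigenvectors of the small $\sigma_l$. Put

$$x_{N+1}=\lambda U^{-1}x_1=x_N-\lambda\gamma|w_0|\,p/|p| .$$

This will be the point reached by the first step of the following block.

**Lemma 4:** *The points satisfy $|x_{N+1}-x_1|\ge\sqrt N/2$ and*

$$\operatorname{dist}(x_i-x_1,S)=O(\eta\gamma)\qquad(1\le i\le N+1), \tag{14}$$

$$|x_{N+1}-x_i|\ge\tfrac12\max(\gamma,|x_N-x_i|)\qquad(0\le i\le N). \tag{15}$$

For $1\le i\le N$, put $v=x_i-x_1$. Then

$$Wv=c^{[1,i)}+(B_i-B_1)b-\alpha M_i\nu .$$

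We have $|w_0^Tv|\le b_0B=2\eta\gamma$ and $x_0^Tv/X=o(1)$. As $x_0$ and $w_0$ are nearly orthogonal, the component of v in $P^-$ is $O(\eta\gamma)$.

Also $v^TH'v=\sum\tau_j(d_j^TWv)^2=O_\eta(1)$, because $c^{[1,i)}$ has at most two jumps and the $z_j$ are monotone and bounded. The component of v orthogonal to $P^-\oplus S$ is consequently $O_\eta(N^{1/4})$. This proves (14) for i ≤ N.

Put $\hat z=b/\beta=c^{[1,N)}+O(\gamma)$. Since $p/|p|=b/|b|+O(\varepsilon)$,

$$x_{N+1}=x_N-\iota W\hat z+o(1),\qquad\iota=\eta(1+O(\eta)).$$

Thus $x_{N+1}-x_1=(1-\iota)(x_N-x_1)+O(\eta\gamma)$. With (10), this gives the first assertion and the last case of (14).

For (15), consider $u=c^{[i,N)}-\iota\hat z$. Since $\nu^Tu=O(\eta)$, we have $|Wu|^2\ge|u|^2-O(1)$. Each coordinate $1\le j\le N-2$ of u has square at least $\iota^2$, and at least $\iota^2+\frac12$ when $j\ge i$. Since $\iota^2N=\gamma^2(1+O(\eta))$,

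$$|x_{N+1}-x_i|^2\ge\tfrac12(\gamma^2+N-i).$$

Together with (10), this proves (15). ∎

## RESTORATION OF THE METRIC

A block replaces every $\sigma_l$ by 1. The remaining dimensions are used to produce these eigenvalues again.

Call an ordered basis $(w_j)$ of a subspace *regular* if $\big||w_j|-1\big|\le2\eta$ and the projection of each $w_j$ on the span of the later vectors has length at most 2η. An *adjustment* replaces $\sum D_jw_jw_j^T$ by $\sum w_jw_j^T$, where the basis is regular and $\frac12\le D_j\le2$. Adjustments on orthogonal subspaces combine into one, and leaving an identity matrix unchanged is an adjustment.

Fix $\Lambda=O_\eta(1)$ with $\Lambda\ge\max(2,\|H\|)$.

**Lemma 5:** *For $0<\sigma\le\Lambda$ there is an integer $\ell(\sigma)\asymp_\eta1+|\log\sigma|$ with the following property. For every $L\ge\ell(\sigma)$, a sequence of L adjustments changes the identity on $\mathbb R^{\ell(\sigma)}$ into $\operatorname{diag}(\sigma,1,\dots,1)$. Each intermediate matrix has one eigenvalue between 1 and σ, and the others in $[\frac12,2]$.*

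Take $m=\lceil C\Lambda\eta^{-2}(1+|\log\sigma|)\rceil$ and $\ell(\sigma)=2m$. Let s lie between 1 and σ. Choose a unit vector $u\in\mathbb R^m$ with

$$\Gamma_j:=1+(s-1)\sum_{l\ge j}u_l^2=s^{(m-j)/m}\qquad(0\le j\le m).$$

The matrix $I+(s-1)uu^T$ has the same spectrum as $\operatorname{diag}(s,1,\dots,1)$. It is therefore the Gram matrix of a basis satisfying $\sum w_jw_j^T=\operatorname{diag}(s,1,\dots,1)$.

For this basis $|w_j|^2=1+\Gamma_j-\Gamma_{j+1}$. The squared distance of $w_j$ from the span of the later vectors is a ratio of Gram determinants, namely $\Gamma_j/\Gamma_{j+1}=s^{1/m}$. Both numbers are within $\eta^2/2$ of 1.

Put $q=\sigma^{1/(L-1)}$. The basis $(\sqrt q\,w_j)$ is regular, so multiplication of $\operatorname{diag}(s,1,\dots,1)$ by q is an adjustment.

Now use one distinguished axis and two groups of m − 1 auxiliary axes. In each of L − 1 adjustments, multiply the distinguished axis and one group by q, and return the other group to 1. Let the two groups alternate. The last adjustment returns the remaining group to 1. ∎

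One application of Lemma 5 on a subspace of $\mathbb R^n$, lasting $\ell(\sigma)$ cycles, will be called a *job*. The next lemma schedules the jobs and keeps different blocks apart.

**Lemma 6:** *Let $n\ge C_\eta N$. There are linear isometries $J_k:\mathbb R^N\to\mathbb R^n$, with ranges $A_k$, and matrices $\varepsilon^2I\preceq H_k\preceq\Lambda I$, for $k\ge0$, with the following properties.*

*(a) $J_{k+1}U=J_k$ on $P^+$.*

*(b) On $A_k$, $H_k=J_kHJ_k^T$ and $H_{k+1}=J_kGJ_k^T$. On $A_k^\perp$, the matrix $H_{k+1}$ arises from $H_k$ by an adjustment.*

*(c) The points $x_i^k=\lambda^kJ_kx_i$, $0\le i\le N$, are distinct except that $x_N^k=x_0^{k+1}$. With $\psi(x_i^k)=\lambda^kJ_k\psi_i$, inequalities (9) hold for every pair of these points.*

*(d) The sum of $\ell(\sigma)$ over the eigenvalues $\sigma\ne1$ of $H_0$ is $O_\eta(N)$.*

*The schedule.* For each block k and each l, run a job for $\sigma_l$ during the $\ell(\sigma_l)$ cycles preceding cycle k. Jobs that would start before cycle 0 are entered in $H_0$ at the appropriate stage. Define $J_k$ on $P^-$ by (a), arbitrarily for k = 0. Let it map the remaining eigenvectors of H to the axes prepared by these jobs.

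Define $H_k$ to be $J_kHJ_k^T$ on $J_kP^-$, the current job matrix on each unfinished or just finished job, and the identity elsewhere. Since G is the identity off $P^+$, property (b) holds provided that the jobs running in cycle k are orthogonal to each other and to $A_k$. This is arranged next.

*Placing the jobs.* Keep the jobs for the eigenvalues that are not small in a subspace $Z_k\supset J_kP^-$ of fixed dimension

$$N+\sum_l\ell(\sigma_l)^2=O_\eta(N).$$

This leaves room for the plane, the finished axes, and all such jobs running in cycle k, including new ones. The space $S_k=J_kS$ will be orthogonal to $Z_k$. After cycle k, choose $Z_{k+1}\subset Z_k\oplus S_k$, of the same dimension as $Z_k$, containing $J_kP^+$ and the jobs that have just run in $Z_k$.

Let $L=\max\ell(\sigma_l)=O_\eta(\log N)$. Let $Y_k$ be the sum of the spaces $Z_{k-L},\dots,Z_k$ and of the job spaces for the small eigenvalues of blocks $k-L,\dots,k-1$. Negative indices are omitted. Because $Z_{j+1}\subset Z_j\oplus S_j$,

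$$\dim Y_k\le\dim Z_0+L^2\dim S=O_\eta(N)\le n/2 .$$

Place the jobs for the small eigenvalues of block k in $Y_k^\perp$. Nothing has used this space during the preceding L cycles. These jobs can therefore be inserted after the earlier blocks have been placed, without moving any earlier point. In particular, $S_k$ may be any subspace of $Y_k^\perp$ of the right dimension.

This proves (a) and (b). In (d), the plane contributes $O_\eta(N)$. Each l has $\ell(\sigma_l)$ jobs present in $H_0$, and each of these contributes $O_\eta(\ell(\sigma_l))$. Thus (13) gives (d).

*The choice of $S_k$.* Call a point y of an earlier block k′ *near* if $\lambda^{k'}\le2\lambda^k$. By (8), there are at most $(N+1)\varepsilon^{-2}\le e^{3\eta^2N}$ near points. The point $x_1^k\in J_kP^-$ is determined before $S_k$ is chosen.

By Lemma 2.2 of Ref. 11, the projection of a fixed unit vector on a uniformly random m-dimensional subspace of $\mathbb R^d$ has squared length at least sm/d with probability at most $\exp(m(1-s+\log s)/2)$, for s > 1. Apply this in $Y_k^\perp$, with $m=\dim S$ and $sm/d=1/16$. The probability is at most $e^{-n/128}$. A union bound gives a choice of $S_k$ such that

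$$|\operatorname{proj}_{S_k}(y-x_1^k)|\le\tfrac14|y-x_1^k|\qquad\text{for every near }y. \tag{16}$$

*Separation.* In block k′ every $|\psi|$ is $O(\eta\sqrt N\lambda^{k'})$. If y is not near, its distance from block k is at least $\lambda^{k'}X/3$, and (9) is immediate.

For near y, the following are proved by induction on k:

$$|y-x_1^k|\ge\tfrac12\lambda^k\gamma,\qquad|\psi(y)|\le C\eta|y-x_1^k|, \tag{17}$$

$$|x_i^k-y|\ge\tfrac12\big(|x_i^k-x_1^k|+|y-x_1^k|\big)\qquad(1\le i\le N+1). \tag{18}$$

Here $x_{N+1}^k=x_1^{k+1}$.

If y is in block k − 1, then (17) follows from (15) and Lemma 2, since $\psi_N=0$. If y is older, then (18) for k − 1 and Lemma 4 give $|y-x_1^k|\ge\lambda^{k-1}\sqrt N/4$. This again implies (17), with a constant that does not grow with k.

By (16), every $u\in S_k$ satisfies

$$|u-(y-x_1^k)|\ge\sqrt{3/8}\,\big(|u|+|y-x_1^k|\big).$$

By (14) and (17), $x_i^k-x_1^k$ is within $O(\eta|y-x_1^k|)$ of such a u. This proves (18).

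Finally, Lemma 2 and $\psi_0=0$ give $|\psi(x_i^k)|\le C\eta(|x_i^k-x_1^k|+\lambda^k\gamma)$. With (17) and (18), this yields

$$|\psi(x_i^k)|+|\psi(y)|\le C\eta|x_i^k-y|\qquad(1\le i\le N),$$

which proves (c). ∎

## THE EXPONENTIAL LOWER BOUND

**Theorem 2:** *For every κ > 1 there are positive constants $C_1,C_2,n_0$ such that the following holds for every $n\ge n_0$ and every positive integer $\bar k$.*

*(i) There are a function $f\in\mathcal F(n,\kappa)$, a starting point with $E_0>0$, and a positive definite starting matrix for which*

$$E_k\ge\tfrac34\,(1-e^{-C_1n})^kE_0\qquad(0\le k\le\bar k).$$

*(ii) There are a function $f\in\mathcal F(n,\kappa)$ and a starting point with $E_0>0$ for which, with the identity as starting matrix,*

$$E_k\ge e^{-C_2n^3}(1-e^{-C_1n})^kE_0\qquad(0\le k\le\bar k).$$

*In both cases, each of these cycles has n nonzero steps.*

Choose η small in terms of κ, and an odd $N\asymp_\eta n$ with $n\ge C_\eta N$. The proof completes the blocks to cycles, joins the cycles, and fits a function to them.

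*Completing the cycles.* Take block k, with directions $J_kw_j$ and coefficients $\lambda^kc_j$. Append the regular basis $w_N,\dots,w_{n-1}$ of its adjustment. For a small r > 0 and $j\ge N$, put

$$c_j=r^{\,j-N+1},\qquad\tau_{j-1}=D_jc_j^2 .$$

The earlier $\tau_j$ are multiplied by $\lambda^{2k}$. As r → 0, each new term $\tau_{j-1}d_{j-1}d_{j-1}^T$ tends to $D_je_je_j^T$.

For $N\le i<n$, let $u_i$ be the vector in the span of $\{w_j:j\ge\max(i-1,N)\}$ that satisfies the conditions (4) on $g_i$. Put $u_n=0$. If $r\le\eta\varepsilon$, then

$$u_i=-c_iw_i+O(\eta c_i). \tag{19}$$

To see this, let $q_j=w_j+O(\eta)$ be the component of $w_j$ orthogonal to the later vectors. If the $c_j$ with j > i were zero, $u_i/c_i$ would be $-q_i/|q_i|^2$, plus an O(η) multiple of $q_{i-1}$ when i > N. Restoring those $c_j$ changes $u_i$ by $O(rc_i/\varepsilon)$, since $H_{k+1}\succeq\varepsilon^2I$.

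Add $u_N$ to all gradients of the block, and take $g_i=x_N^k+u_i$ for $i\ge N$. The result is a formal cycle in $\mathbb R^n$. Its exit state is $(x_0^{k+1},H_{k+1})$, and its entry state tends to $(x_0^k,H_k)$ as r → 0.

*Joining the cycles.* For an invertible Φ and μ > 0, the substitution

$$W\mapsto\Phi W,\qquad c\mapsto\mu c,\qquad\tau_j\mapsto\mu^2\tau_j,\qquad g_i\mapsto\mu\Phi^{-T}g_i \tag{20}$$

takes formal cycles to formal cycles. Any state (g, Q) can be carried in this way to any other state (g′, Q′), provided g and g′ are nonzero. Take $\Phi=Q'^{1/2}R\,Q^{-1/2}$, where R is a plane rotation taking the direction of $Q^{1/2}g$ to that of $Q'^{1/2}g'$, and choose μ to match the lengths.

Suppose that $\varepsilon^2I\preceq Q\preceq\Lambda I$, and that $\|Q-Q'\|$ and $|g-g'|/|g|$ are at most $\delta\le\varepsilon^4$. This formula then gives

$$\|\Phi-I\|+|\mu-1|\le\delta\varepsilon^{-C}. \tag{21}$$

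For each pair of consecutive cycles, take the map that carries the exit state of the first to the entry state of the second. Apply to each cycle the composition of all the maps that follow it, up to cycle $\bar k-1$. Then translate the cycles so that they meet and the last one ends at $x_0^{\bar k}$.

Consecutive states now agree exactly. There are finitely many maps, and all tend to the identity as r → 0.

*Fitting the function.* The extension theorem of Wells (Ref. 12; see also Ref. 13) has the following consequence, with an absolute constant C. Suppose a vector field ψ on a subset of $\mathbb R^n$ satisfies

$$|\psi(x)-\psi(y)|\le M|x-y|,\qquad|\psi(x)^T(y-x)|\le M|x-y|^2 .$$

Then ψ is the restriction of a CM-Lipschitz gradient $\nabla\varphi$ on $\mathbb R^n$.

Apply this to Lemma 6(c), and mollify $|x|^2/2+\varphi$ at radius r. This gives a smooth function whose Hessian is $I+O(\eta)$ everywhere.

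Its gradient at a point y can be changed by a vector v by adding

$$v^T(x-y)\,\vartheta(|x-y|^2/s^2), \tag{22}$$

where ϑ is a fixed smooth cutoff, equal to 1 near 0 and supported in (−1, 1). This term vanishes outside the ball of radius s about y, and its Hessian is $O(|v|/s)$.

First consider the points with index i < N in each cycle, together with the final point. As r → 0, they tend to distinct points of Lemma 6, and the errors in their gradients tend to zero. Correct these errors by (22), using disjoint balls of fixed radius.

Now consider the points with $N\le i<n$ in a cycle ending at $x_n$. By (19),

$$g_i-g_n=x_i-x_n+O(\eta|x_i-x_n|).$$

The gradient at $x_n$ is already correct, so the error at $x_i$ is $O(\eta|x_i-x_n|)$. Correct it by (22) with radius $|x_i-x_n|/2$. Successive distances have ratio O(r). For small r, these balls are therefore disjoint and contain no other prescribed point.

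The resulting function has Hessian $I+O(\eta)$ and all the prescribed gradients. By Lemma 1, the method follows the prescribed cycles.

The gradient at the start of cycle k has length tending to $\lambda^kX$ as r → 0, and $f-f_*=(\frac12+O(\eta))|\nabla f|^2$. Thus $E_k\ge\frac34\lambda^{2k}E_0$ for small r. By (8), $\lambda^2\ge1-e^{-\eta^2N}$. A constant multiple of f belongs to $\mathcal F(n,\kappa)$, which proves (i).

*Starting from the identity.* Apply Lemma 5 simultaneously to all the eigenvalues $\sigma\ne1$ of $H_0$. Lemma 6(d) provides enough room. This gives $L_0=O_\eta(N)$ adjustments leading from I to $H_0$. They may leave untouched two orthonormal vectors v and v′ that are orthogonal to $x_0^0$. Order each regular basis to begin with v and end with v′.

Make each adjustment into a formal cycle as above, with no block. Take

$$c_j=r_0^{\,j},\qquad t=1,\qquad\tau_{j-1}=D_jc_j^2,\qquad g_i=u_i\quad(i<n).$$

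Take $g_n=-r_0^nv$, except in the last of these cycles, where $g_n=r_0^nx_0^0/X$. Both choices satisfy (4), since they are orthogonal to v′. Each entry gradient is $-v+O(r_0/\varepsilon)$, and each entry matrix is within $O(\Lambda r_0)$ of the matrix being adjusted.

Scale the j-th of these cycles, counted backward, by $\mu=Xr_0^{-nj}$ in (20). Join them, as before, to each other and to the run already constructed. Choose $r_0$ to be a sufficiently high fixed power of ε, and r sufficiently small. By (21), all compositions of the joining maps are then within η of the identity.

The lengths of the new steps decrease by factors ≍ $r_0$, and the last has length ≍ $X/r_0$. By (19), the prescribed gradient at each new point x is $x+O(\eta|x|)$. The gradient of the function already constructed has the same form. Correct the difference by (22) with radius |x|/2. These balls are disjoint, and they miss the later points, whose norms are at most 2X.

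The first entry matrix is $I+O(\eta)$. A linear change of variables makes it exactly I and leaves the Hessian of the form $I+O(\eta)$. Multiply f by a constant as before.

The added cycles reduce the length of the gradient by a factor of at most $Cr_0^{-nL_0}=e^{O_\eta(n^3)}$. So $E_{L_0}\ge e^{-O_\eta(n^3)}E_0$. The estimate of (i) applies from cycle $L_0$ onward, and $E_k$ is decreasing before that. This proves (ii). ∎

## CONCLUDING REMARKS

Let $k_*$ be the worst-case number of cycles needed on $\mathcal F(n,\kappa)$, starting from the identity, to obtain $E_k\le\delta E_0$. For $n\ge n_0$ and $\delta\le e^{-2C_2n^3}$, Theorems 1 and 2 give

$$\tfrac14\,e^{C_1n}\log(1/\delta)\ \le\ k_*\ \le\ \big\lceil\kappa n\chi^{n-1}\log(1/\delta)\big\rceil .$$

At $\delta=e^{-2C_2n^3}$, Davidon's method needs $O_\kappa(n^3)$ steps by (1), while the modified method can need exponentially many.

The cause is the reuse of the curvature estimate (3). If every cycle were restarted from the identity, its first step would be a steepest descent step, and the contraction per cycle would be independent of n.

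High dimension is necessary when κ is near 1. Since $\chi=1+(\kappa-1)^2/(4\kappa)$, Theorem 1 halves the error in O(n) cycles whenever $\kappa-1=O(n^{-1/2})$.

The constants in the upper and lower exponents have not been matched. The examples depend on $\bar k$, and no bound on their third derivatives is asserted. They therefore do not exclude eventual superlinear convergence on any one smooth function.
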